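# Randomized Rounding with Exact Independence: A Local Lemma and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent randomized rounding has a known output distribution but no worst-case guarantee. Rounding with the Lovász Local Lemma (LLL) has a worst-case guarantee but distorts the distribution. We show that the distortion can be removed exactly.

Suppose that every bad event stays unlikely when any $t$ variables are fixed. Then there is a distribution on the assignments avoiding all bad events under which *every set of variables that meets each bad event in at most $t$ variables has exactly its original product law*. In particular, the distribution is $t$-wise independent. Our criterion does not depend on the number of variables in an event or on their distributions. Earlier general results gave only approximate independence.

As an application, a fractional solution of a 0-1 packing system with at most $\Delta$ ones per column has a $t$-wise independent rounding whose error is always $O(t+\log\Delta/\log\log\Delta)$. This is optimal in both parameters. We also give a variant of the Moser–Tardos algorithm that loses nothing in expectation on a linear objective, under a criterion within a logarithmic factor of optimal. The main proof runs the Moser–Tardos algorithm on signed densities and shows that the result is nonnegative.

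## 1 Introduction

Let $A\in\{0,1\}^{m\times n}$, and let $x\in[0,1]^n$ satisfy the packing constraints $Ax\le\mathbf 1$. Raghavan and Thompson [RT87] set each $\hat x_i$ to 1 independently with probability $x_i$. With high probability the *error* $\|A\hat x\|_\infty$ is $O(\log m/\log\log m)$. If every column has at most $\Delta$ ones, the LLL [EL75] lowers the error to $O(\log\Delta/\log\log\Delta)$ [LLRS01, HS19]. The output then no longer has the product distribution.

Madan and Sen [MS15] round by a Brownian walk followed by the resampling algorithm of Moser and Tardos [MT10]. They assert that this preserves the expectation of every linear objective. That is true of the walk, but resampling introduces a bias. Take one row with three variables of value $1/3$, and resample while the load exceeds 2. The expected load falls from 1 to $12/13$. If the zero vector is also rejected for its low objective value, the expected load is $4/3$.

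Their assertion nevertheless suggests a question.

> *Can a rounding satisfy the LLL guarantee with probability one and still agree exactly with independent rounding? On which sets of variables can it agree?*

The known general results are approximate. The basic one is the following, in the form stated in [Har20].

**Lemma 1.1 ([HSS11]).** *Suppose that each bad event has probability at most $p$ and shares variables with at most $d$ others, where $ep(d+1)\le1$. If an event $E$ shares variables with $r$ bad events, then the Moser–Tardos output satisfies $E$ with probability at most $(1+ep)^r\Pr[E]$.*

Harris [Har20] sharpened this bound. For a $k$-CNF formula in which each variable occurs at most $L\le 2^k/(ek)$ times, he showed that the output is $\epsilon$-approximately $j$-wise independent for $j\le k$, with $\epsilon=eL2^{-k}$. This error does not shrink as the instance grows.

Under a stronger hypothesis we make the error zero. We do so simultaneously for a family of sets of variables whose sizes can be linear in $n$.

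### 1.1 Main results and some applications

Let $X_1,\dots,X_n$ be independent with joint law $\mu$. Each takes finitely many values, all with positive probability. Each of the bad events $B_1,\dots,B_m$ is determined by a nonempty set $\mathrm{var}(B)$ of variables. Two events are *adjacent* if they share a variable. We use the following notation.

- $G$ is the set of assignments avoiding all bad events.
- $d$ is the maximum degree of the adjacency graph.
- $D\le d^2+1$ is the largest number of events within distance two of an event, itself included.
- $p_t$ is the maximum of $\Pr[B\mid X_T=a]$ over bad events $B$, sets $T$ with $|T|\le t$, and values $a$.

Call $T\subseteq[n]$ **$t$-thin** if $|T\cap\mathrm{var}(B)|\le t$ for every bad event $B$. Call a law **$t$-faithful** if its marginal on every $t$-thin set equals that of $\mu$. Such a law is $t$-wise independent with the original marginals. Throughout, $C$ is one fixed, sufficiently large absolute constant.

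**Theorem 1.1.** *Let $t\ge1$. If*
$$p_t\,D\,\Big(C\big(1+\tfrac{\ln D}{t}\big)\Big)^t\le1,\tag{1}$$
*then there is a $t$-faithful law whose support is exactly $G$.*

**Remark.** (i) For $0<\epsilon\le1$ we have $(1+\frac{\ln D}t)^t\le\epsilon^{-t}D^\epsilon$. So (1) follows from $p_tD^{1+\epsilon}(C/\epsilon)^t\le1$, and in particular from
$$p_t\,C^t(d+1)^4\le1.\tag{2}$$

(ii) The hypothesis must involve conditional probabilities. If $t$ values force a bad event, no $t$-faithful law avoids it.

(iii) Both the factor $D$ and the exponential dependence on $t$ are needed. For even $t$, the conclusion can fail when $p_tDe^{t/8}\le1$ (Lemma A.2). Thus (1) is optimal up to the base of the exponential when $t\ge\ln D$.

For rounding we allow assignment constraints, as in multicommodity routing. The columns are partitioned into *groups*, and $x\ge0$ sums to 1 on each group. Independent rounding selects one column from each group according to $x$. Ordinary packing is the case in which each column is grouped with its own zero column. A group *meets* a row if one of its columns has a 1 there.

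**Theorem 1.2.** *Let $A$ have at most $\Delta$ ones per column, where $\Delta\ge16$, and let $Ax\le\mathbf1$. For every $t\ge1$ there is a random selection $\hat x$ of one column per group such that:*

*(i) with probability one, $\|A\hat x\|_\infty=O\big(t+\frac{\ln\Delta}{\ln\ln\Delta}\big)$;*

*(ii) for every family of groups of which at most $t$ meet any one row, the selections in that family have exactly the law of independent rounding.*

*The bound in (i) is optimal up to a constant factor for all $t$ and $\Delta$.*

So independence of order $\ln\Delta/\ln\ln\Delta$ costs only a constant factor in the error. Every polynomial objective of degree at most $t$, with coefficients of any sign and size, has the same expectation as under independent rounding.

If only the single-variable marginals matter, $D$ can be replaced by $d+1$.

**Theorem 1.3.** *Suppose that $Cp_1(d+1)(1+\ln(d+1))\le1$. Given any objective $w=\sum_iw_i(X_i)$, a variant of the Moser–Tardos algorithm returns $Y\in G$ with $\mathbb E\,w(Y)\ge\mathbb E_\mu w$. It uses at most $m/(d+1)$ resamplings in expectation. Consequently, some law on $G$ gives every $X_i$ its original distribution.*

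**Remark.** The criterion is optimal up to the logarithmic factor. If $X_1,X_2$ are uniform modulo $d+1$, the events $\{X_1+X_2=j\}$ have $p_1=1/(d+1)$ and cover the whole space.

Faithful laws can also be sampled to any accuracy when the local parameters are bounded.

**Theorem 1.4.** *Fix $k$, $d$ and $\pi>0$. Suppose that every bad event has at most $k$ variables and probability at most $p$, and that every value has rational probability at least $\pi$. If $8p\,C^t(d+1)^7\le\pi^{t+1}$, then one can sample within total variation distance $\eta$ of a $t$-faithful law on $G$, in time polynomial in the input size and $1/\eta$.*

Two questions remain open. We do not know whether $D$ can be replaced by $d+1$ in Theorem 1.1. We also have no polynomial-time sampler for unbounded local parameters, so Theorems 1.1 and 1.2 are existence results in general.

### 1.2 An overview and related work

A Moser–Tardos step removes the probability mass lying on a bad event and spreads it over that event's variables according to $\mu$. This changes the marginals. We replace the removed mass by a uniformly small *signed* density with the same $t$-variable marginals. Every step then preserves the law of every thin set, and the process converges to a signed density on $G$. At each point of $G$, this density is the partition function of a polymer model with small weights. It is therefore positive.

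For a single bad event on a uniform product space, Theorem 1.1 is essentially due to Austrin and Håstad [AH11]. They used hypercontractivity to show that sufficiently dense sets support $t$-wise independent laws. Our one-event lemma for general product spaces uses the global hypercontractive inequality of Keller, Lifshitz and Marcus [KLM23]. For $t=1$, the one-event statement is closely related to Feige's inequality [Fei06].

Exact single-variable marginals are known for independent transversals [ABZ07]. The permutation form of the LLL [ES91] is another route to exact marginals, but its criterion involves the number of variables in an event. Recent sampling algorithms [LWYZZ26, JMP26] target $\mu(\cdot\mid G)$, which is biased already in the three-variable example above.

Our positivity argument is the standard induction for polymer models [KP86, Dob96]; see [SS05] for its relation to the LLL. Theorem 1.2 uses digit-by-digit rounding [LSV86] and repeated application of the LLL as in [LLRS01]. Theorem 1.4 uses the freezing method of Beck [Bec91] and Alon [Alo91].

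## 2 A resampling procedure using signed densities

Call an event $B$ **$(t,\delta)$-flattenable** if the following holds. For every function $\phi$ of $\mathrm{var}(B)$ with $|\phi|\le1_B$, there is a function $h$ of $\mathrm{var}(B)$ with $|h|\le\delta$ everywhere and
$$\mathbb E[hg]=\mathbb E[\phi g]\quad\text{for every $g$ depending on at most $t$ variables.}$$
Expectations of functions of the $X_i$ are taken under $\mu$.

**Lemma 2.1.** *Let $W\ge1$ and $t\ge1$. If $p_tW\big(C(1+\frac{\ln W}t)\big)^t\le1$, then every bad event is $\big(t,\frac1{36W}\big)$-flattenable.*

The proof is in the appendix. Taking $W=D$ reduces Theorem 1.1 to the following statement.

**Theorem 2.1.** *If every bad event is $(t,\delta)$-flattenable and $36D\delta\le1$, then there is a $t$-faithful law whose support is exactly $G$.*

### 2.1 The framework and some notation

Write $N[B]$ for the set consisting of $B$ and its neighbours.

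For each $B$, consider the vector space of functions of $\mathrm{var}(B)$ that vanish outside $B$. On each line of this space, pick one $\phi$ with $\|\phi\|_\infty=1$ and one corresponding $h$. Set $H_B(\lambda\phi)=\lambda h$ for all real $\lambda$. The map $H_B$ is homogeneous, though it need not be additive.

For a function $f$ of all the variables, put $P_Bf=(1-1_B)f$. Define $R_Bf$ by applying $H_B$ to $1_Bf$ separately for each assignment of the variables outside $\mathrm{var}(B)$. These operators have four properties.

- **(P1)** $\|R_Bf\|_\infty\le\delta\|f\|_\infty$, and $R_Bf=0$ if $f$ vanishes on $B$.
- **(P2)** If $g$ depends only on a $t$-thin set, then $\mathbb E[(P_Bf+R_Bf)g]=\mathbb E[fg]$.
- **(P3)** If $g$ does not depend on $\mathrm{var}(B)$, then $R_B(gf)=g\,R_Bf$.
- **(P4)** $R_Bf$ depends only on $\mathrm{var}(B)$ and the variables on which $f$ depends.

Properties (P1) and (P4) follow from the definition, and (P3) is homogeneity. For (P2), fix the variables outside $\mathrm{var}(B)$; then $g$ depends on at most $t$ of the remaining ones.

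List the events periodically, so that $B_{s+m}=B_s$. A *log* is a finite set $L$ of positive integers. It records the times at which an event is resampled.

> **Procedure Signed Resampling along a log $L$**
>
> Start with $f_L^0=1$. For $s=1,2,\dots$:
>
> 1. If $s\in L$, set $f_L^s=R_{B_s}f_L^{s-1}$.
> 2. If $s\notin L$, set $f_L^s=P_{B_s}f_L^{s-1}$.
>
> The function stops changing once $m$ consecutive steps have passed beyond all elements of $L$. Call the final function $f_L$.

We call $L$ *valid* if every $s\in L$ with $s>m$ has a *cause*: an element $r\in L$ with $s-m\le r<s$ and $B_r\in N[B_s]$.

Join $r,s\in L$ if $B_r$ and $B_s$ are at distance at most two. A *cluster* is a nonempty valid log that is connected in this sense. It *uses* the events $B_s$ with $s\in L$. Two clusters are *separated* if every event used by one is at distance at least three from every event used by the other.

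An element and its cause lie in the same component. Hence valid logs correspond bijectively to finite families of pairwise separated clusters.

## 3 Signed resampling analysis

We first show that the sum of the $f_L$ has the required marginals. We then factor it over clusters and prove that it is positive on $G$.

**Lemma 3.1.** *At most $(12D)^{j-1}$ clusters of size $j$ use a given event $B$. Consequently*
$$\sum_{\text{clusters }L\text{ using }B}(e\delta)^{|L|}\le\frac1D.\tag{3}$$

*Proof.* For every $s\in L$ with $s>m$, choose one cause and join $s$ to it. Causes come earlier, so these edges form a forest. Extend the forest to a spanning tree of the cluster. Root the tree at an element whose event is $B$, and order the children of every node.

Record the following data:

- the ordered tree, for which there are at most $4^{j-1}$ choices;
- the event at each non-root node, with at most $D$ choices given its parent's event;
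- for each edge, whether its upper end is the chosen cause of its lower end, the reverse, or neither.

These data determine $L$. A node without a chosen cause is the unique time in $[1,m]$ carrying its event. A node with cause $r$ is the unique time in $(r,r+m]$ carrying its event. This proves the count.

The sum in (3) is at most $e\delta/(1-12eD\delta)$. This is at most $1/D$ because $13eD\delta\le1$. ∎

**Lemma 3.2.** *The series $F=\sum_{L\text{ valid}}f_L$ converges absolutely, and $\mathbb E[Fg]=\mathbb Eg$ whenever $g$ depends only on a $t$-thin set.*

*Proof.* The function $f_L^s$ depends only on $L\cap[s]$. By (P2) and induction on $s$,
$$\sum_{L\subseteq[s]}\mathbb E[f_L^s\,g]=\mathbb Eg.\tag{4}$$

Suppose that $r\in L$ exceeds $m$ and has no cause. Then $r-m\notin L$, so $f_L^{r-m}$ vanishes on $B_r$. Each step strictly between $r-m$ and $r$ applies either some $P_B$, or some $R_B$ with $B\notin N[B_r]$. Both preserve vanishing on $B_r$, the latter by (P3). Thus $f_L^r=0$ by (P1), and only valid logs contribute to (4).

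For $L\subseteq[s]$ we have $|f_L^s|\le\delta^{|L|}$. Moreover, (3) gives
$$\sum_{L\text{ valid}}\delta^{|L|}\le\prod_{\text{clusters }L}\big(1+\delta^{|L|}\big)<\infty.$$
Let $s\to\infty$ in (4) and apply dominated convergence. ∎

**Lemma 3.3.** *There are functions $u_L$, indexed by clusters, with $|u_L|\le\delta^{|L|}$ and the following property. If a valid log $L$ has components $L_1,\dots,L_j$, then*
$$f_L=1_G\,u_{L_1}\cdots u_{L_j}.$$

*Proof.* Put $N[L]=\bigcup_{s\in L}N[B_s]$. For a cluster $L$, define $u_L^s$ by the same procedure as $f_L^s$, but skip every step whose event lies outside $N[L]$. Let $u_L$ be the final function. Then $|u_L|\le\delta^{|L|}$, and $u_L$ vanishes on every event in $N[L]$. By (P4), each $u_L^s$ depends only on variables of events in $N[L]$.

Now let $L$ have components $L_1,\dots,L_j$. We claim that
$$f_L^s=\prod_{i=1}^ju_{L_i}^s\prod_{r\le s,\ B_r\notin N[L]}(1-1_{B_r}).$$

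We use induction on $s$. Separation makes the sets $N[L_i]$ disjoint. So a step $s\notin L$ multiplies both sides by $1-1_{B_s}$.

If $s\in L_i$, every event sharing a variable with $B_s$ lies in $N[L_i]$. Hence no factor other than $u_{L_i}^{s-1}$ depends on $\mathrm{var}(B_s)$. By (P3), $R_{B_s}$ acts on that factor alone. This proves the claim, and the lemma follows by taking $s$ large. ∎

### 3.1 Positivity

Fix an assignment of the variables, so that each $u_L$ is a real number. For a set $S$ of bad events, define
$$Z_S=\sum_{\mathcal F}\prod_{L\in\mathcal F}u_L.$$
Here $\mathcal F$ ranges over the finite families of pairwise separated clusters that use only events in $S$. The sum converges absolutely, and $Z_\emptyset=1$.

**Lemma 3.4.** *For every $S$ we have $Z_S>0$, and $Z_{S\setminus\{B\}}\le(1+\frac1D)Z_S$ for every $B\in S$.*

*Proof.* We use induction on $|S|$. Let $S'=S\setminus\{B\}$. At most one cluster in a family uses $B$, so
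$$Z_S=Z_{S'}+\sum_Lu_LZ_{S_L}.$$
The sum is over clusters that use $B$ and use only events in $S$. The set $S_L$ consists of the events of $S$ at distance at least three from every event used by $L$.

We obtain $S_L$ from $S'$ by deleting at most $D|L|-1$ events. The induction hypothesis gives
$$0<Z_{S_L}\le\Big(1+\frac1D\Big)^{D|L|-1}Z_{S'}\le\frac D{D+1}\,e^{|L|}Z_{S'}.$$
By (3) and $|u_L|\le\delta^{|L|}$, it follows that $Z_S\ge\big(1-\frac1{D+1}\big)Z_{S'}>0$. ∎

*Proof (of Theorems 2.1 and 1.1).* By Lemma 3.3, $F=1_GZ_{\{B_1,\dots,B_m\}}$. By Lemma 3.4, $F$ is positive on $G$ and zero elsewhere. Lemma 3.2 with $g=1$ shows that $F\mu$ is a probability law. The same lemma with general $g$ shows that it is $t$-faithful. Theorem 1.1 now follows from Lemma 2.1. ∎

## 4 Algorithms using LLL

### 4.1 Linear objectives

We improve the initial assignment slightly and show that this gain pays for the loss from resampling. Assume $\mathbb Ew_i=0$ for all $i$, and put
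$$w_B=\sum_{i\in\mathrm{var}(B)}w_i(X_i),\qquad\sigma_B=\mathbb E|w_B|,\qquad\theta=\frac1{d+1}.$$

> **Algorithm Compensated Resampling**
>
> 1. Mark each bad event independently with probability $\theta$. Let $I$ be the set of marked events with no marked neighbour.
> 2. For each $B\in I$, sample $\mathrm{var}(B)$ twice and keep a sample with the larger $w_B$. Sample all other variables once.
> 3. While some bad event holds, resample the variables of the first such event from $\mu$.

*Proof (of Theorem 1.3).* By Lemma 2.1 with $W=d+1$, every event is $(1,\delta)$-flattenable for $\delta=\theta/36$. Applying this to $\phi=1_B$ and to $\phi=1_B\operatorname{sign}(w_B)$ gives
$$\Pr[B]\le\delta,\qquad\mathbb E[1_B|w_B|]\le\delta\sigma_B.\tag{5}$$

*The gain.* We have $\Pr[B\in I]\ge\theta(1-\theta)^d\ge\theta/e$. For an independent copy $w'_B$, Jensen's inequality gives
$$\mathbb E\max(w_B,w'_B)=\tfrac12\mathbb E|w_B-w'_B|\ge\tfrac12\sigma_B.$$
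So the expected objective after step 2 is at least $\frac\theta6\sum_B\sigma_B$.

*The loss.* Draw all values in advance in a table with one row per variable. The first column is the result of step 2. We use the following deterministic facts from the proof in [MT10].

- Each resampling of $B$ has a witness tree whose root is labelled $B$. The children of a node labelled $B'$ have distinct labels in $N[B']$.
- Different resamplings have different trees.
- A tree that can occur determines pairwise disjoint sets of table entries, one for each node. If the tree occurs, each node's event holds on its entries, and the root's entries are the values being overwritten.

The number of possible trees with $j$ nodes and a given root is at most
$$\frac1j\binom{(d+1)j}{j-1}\le(e/\theta)^{j-1}.$$

Given the marks, compare our table with a fully independent one. Its density is a product of independent factors, one for each $B\in I$. Each factor has mean 1 and is at most 2. On the entries of a fixed $j$-node tree, the density is therefore at most $2^Y$, where $Y$ counts the marked events equal or adjacent to a label of the tree. Averaging over the marks,
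$$\mathbb E2^Y\le(1+\theta)^{j(d+1)}\le e^j.$$

By (5), the expected sum of $|w_B|$ over the values overwritten by resamplings of $B$ is at most
$$\sum_{j\ge1}(e/\theta)^{j-1}e^j\delta^j\sigma_B=\frac{e\,\theta\,\sigma_B}{36-e^2}\le\frac{\theta\sigma_B}{10}.$$
The same calculation bounds the expected number of resamplings of $B$ by $\theta/10$.

The fresh values have conditional mean zero, and their expected number is finite, so they contribute zero in expectation. The final expected objective is thus at least $(\frac16-\frac1{10})\theta\sum_B\sigma_B\ge0$.

*Exact marginals.* Suppose that no law on $G$ had the original single-variable marginals. A separating hyperplane would then give an additive $w$ with $w<\mathbb E_\mu w$ throughout $G$. This contradicts the guarantee just proved. ∎

### 4.2 Sampling a faithful law

*Proof (of Theorem 1.4).* Put $\beta=\pi^{t+1}C^{-t}(d+1)^{-4}$, so that $8(d+1)^3p\le\beta$. Call an event *dangerous* if its probability, given the values sampled so far, exceeds $\beta$. Scan the variables once, and sample each one unless it belongs to a dangerous event.

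A dangerous event stays dangerous, and no conditional probability ever exceeds $\beta/\pi<1$. In particular, every fully sampled event is false. The instance on the unsampled variables has $p_t\le\beta\pi^{-t-1}$, so it satisfies (2).

By Theorem 1.1, each connected component of that instance has a $t$-faithful law avoiding its bad events. Find one by linear programming over the component's assignments, and sample the components independently. On every thin set, this agrees with sampling the remaining variables independently, which would produce $\mu$. So the procedure samples an exactly $t$-faithful law on $G$.

It remains to bound the components. Every unsampled variable lies in a dangerous event. A component with $s$ dangerous events therefore has at most $ks$ variables, and these events are connected by steps of distance at most two in the original graph. A greedy choice gives at least $s/(d+1)$ of them that are pairwise non-adjacent and connected by steps of distance at most three.

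There are at most $m(4(d+1)^3)^j$ such sets of size $j$. For each, the product of the conditional probabilities of its events is a martingale. Thus all its events become dangerous with probability at most $(p/\beta)^j$. Hence some component has $s\ge(d+1)j$ with probability at most $m2^{-j}$.

Take $j=\lceil\log_2(2m/\eta)\rceil$, and abort if such a component appears. Otherwise every linear program has size polynomial in the input size and $1/\eta$. The remaining error allowance $\eta/2$ covers sampling the rational distributions with finitely many random bits. ∎

## 5 Applications of our results

### 5.1 Rounding packing and assignment constraints

*Proof (of the upper bound in Theorem 1.2).* Call a set $U$ of columns *admissible* if its columns lie in distinct groups and at most $t$ of those groups meet any row. We pass through a sequence of random vectors, each summing to 1 on every group. Each step preserves the conditional expectation of $\prod_{i\in U}x_i$ for every admissible $U$. For the final integral vector, this is statement (ii).

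Let $K$ be the least power of two that is at least $C_1(t+\ln\Delta)$, where $C_1$ is a large absolute constant.

*Initial step.* Choose a power of two $Q\ge\max(n,K)$. Independently in each group, lay the values end to end on $[0,1)$ and place a randomly shifted grid of spacing $1/Q$. Give each column $1/Q$ for every grid point in its interval. This preserves expectations and moves each coordinate by at most $1/Q$. All row loads are now at most 2.

*Halving steps.* Suppose that $Qx$ is integral, $Q>K$, and all loads are at most 4. Each group has an even number of columns for which $Qx_i$ is odd. Pair them up. For each pair, a fair coin decides which member gives $1/Q$ to the other. Afterwards $(Q/2)x$ is integral.

Say that a coin *touches* a row if a column of its pair has a 1 there. A row has at most $4Q$ positive columns, so at most $4Q$ coins touch it. Each coin touches at most $2\Delta$ rows. Thus $d+1\le8Q\Delta$.

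Put $\Lambda_Q=t\ln C+4\ln(8Q\Delta)$. The bad event of a touched row is that its load increases by more than
$$\frac{t+\sqrt{8Q\Lambda_Q}}Q.$$
Hoeffding's inequality gives $p_t\le e^{-\Lambda_Q}$, so (2) holds. Draw the coins from the law given by Theorem 1.1.

The coins affecting an admissible $U$ come from distinct groups and form a $t$-thin set. They are therefore independent and fair, which preserves the expectation of $\prod_{i\in U}x_i$.

Repeat until $Q=K$. The total increase in any load is at most
$$\sum_{Q=2K,4K,\dots}\Big(\frac tQ+\sqrt{\frac{8\Lambda_Q}Q}\Big)=O\Big(\frac tK+\sqrt{\frac{t+\ln(K\Delta)}K}\Big).$$
This is at most 2 when $C_1$ is large, so the loads stay at most 4 throughout.

*Final step.* Treat each group as one variable ranging over its at most $K$ positive columns. A row depends on at most $4K$ groups, so $d+1\le4K^2\Delta$. Its bad event is that its load is at least $t+b$.

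After any $t$ groups are fixed, the others contribute a sum of independent Bernoulli variables with mean at most 4. Hence $p_t\le4^b/b!\le(4e/b)^b$. Condition (2) holds as soon as
$$b\ln\frac b{4e}\ge t\ln C+4\ln(4K^2\Delta).$$
Some $b=O(t+\ln\Delta/\ln\ln\Delta)$ satisfies this. One more application of Theorem 1.1 completes the rounding. ∎

The matching lower bound is Lemma A.3.

### 5.2 Random matrices and switching circuits

Madan and Sen study matrices whose rows are independent uniform $k$-subsets of $[n]$. With high probability these have $\Delta=O(mk/n+\log n)$. They also study routing in butterfly networks, where the columns are paths with $O(\log n)$ edges. Theorem 1.2 gives the following.

**Corollary 5.1.** *Let $A$ be such a random matrix with $mk/n\le\log^{O(1)}n$, or the edge–path matrix of a family of paths of length $O(\log n)$. In the random case the following holds with high probability. Every feasible $x$ has a rounding with $\mathbb E\hat x=x$ whose coordinates are $\lfloor\log\log n/\log\log\log n\rfloor$-wise independent and whose error is always $O(\log\log n/\log\log\log n)$.*

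This gives, as an existence statement, the preservation of all linear objectives asserted in [MS15]. It preserves their variances as well.

### 5.3 Satisfiability and colouring

In these two cases the flattening is explicit, so Theorem 2.1 applies directly.

**Corollary 5.2.** *Consider a $k$-CNF formula in which every clause has $k$ distinct variables and shares variables with at most $d$ others. Suppose that*
$$36(d^2+1)\sum_{j\le t}\binom kj\le2^k.$$
*Then there is a random satisfying assignment that is exactly uniform on every set of variables meeting each clause in at most $t$ variables.*

*Proof.* Use uniform $\pm1$ variables, and let a clause be violated at $z$. Then $\phi=c1_{\{z\}}$ with $|c|\le1$. Take its Fourier truncation
$$h=c\,2^{-k}\sum_{|S|\le t}\prod_{i\in S}z_iX_i.$$
This gives $\delta=2^{-k}\sum_{j\le t}\binom kj$. ∎

For example, if $d\le2^{(1/2-\epsilon)k}$ and $k$ is large, then $t$ can be a positive fraction of $k$ depending only on $\epsilon$.

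**Corollary 5.3.** *A graph of maximum degree $\Delta\ge1$ has, for every $q\ge216\Delta^2$, a random proper $q$-colouring whose colours on every independent set are independent and uniform.*

*Proof.* For an edge $uv$ we have $\phi=\psi(X_u)1_{\{X_u=X_v\}}$ with $|\psi|\le1$. Take $h=(\psi(X_u)+\psi(X_v)-\mathbb E\psi)/q$. This gives $t=1$ and $\delta=3/q$. Also $D\le2\Delta^2$, and the 1-thin sets are exactly the independent sets. ∎

## A Appendix

### A.1 Proof of Lemma 2.1

We work on the variables of one bad event $B$. Let $f=\sum_Sf^{=S}$ be the Efron–Stein decomposition, and put
$$\Pi_tf=\sum_{|S|\le t}f^{=S},\qquad\Theta_\rho f=\sum_S\rho^{|S|}f^{=S}.$$
We say that $f$ has degree at most $t$ if $f=\Pi_tf$. Given $|\phi|\le1_B$, we must find a uniformly small function with the same image under $\Pi_t$.

Write $f_{S\to a}$ for the restriction obtained by setting $X_S=a$, and $E_i$ for averaging over $X_i$. Define
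$$\partial_{S,a}f=\Big(\prod_{i\in S}(\mathrm{Id}-E_i)f\Big)_{S\to a},\qquad M(f)=\max_{S,a}\|\partial_{S,a}f\|_2.$$

Expand $\prod_{i\in S}(\mathrm{Id}-E_i)$, and also $\mathrm{Id}=\prod_{i\in S}\big((\mathrm{Id}-E_i)+E_i\big)$. Since averaging contracts every $L^r$ norm with $r\ge1$, we obtain
$$\|\partial_{S,a}f\|_r\le2^{|S|}\max_{T\subseteq S,\,b}\|f_{T\to b}\|_r,\tag{6}$$
$$\|f_{S\to a}\|_r\le2^{|S|}\max_{T\subseteq S,\,b}\|\partial_{T,b}f\|_r.\tag{7}$$

A derivative of a derivative is again a derivative, so $M(\partial_{S,a}f)\le M(f)$. The operator $\partial_{S,a}$ lowers levels by $|S|$. Thus $\partial_{S,a}\Pi_t=\Pi_{t-|S|}\partial_{S,a}$ for $|S|\le t$, and $\partial_{S,a}\Pi_t=0$ for $|S|>t$.

We use the following result.

**Theorem A.1 ([KLM23, Theorem 1.4]).** *Let $f$ be a real function on a finite product space $(\Omega^n,\nu^n)$, and let $q\ge2$ and $r\ge1$. Suppose that $\|f_{S\to a}\|_2\le r^{|S|}\|f\|_2$ for all $S$ and $a$. Then $\|\Theta_\rho f\|_q\le\|f\|_2$ whenever $0\le\rho\le\frac{\ln q}{32rq}$.*

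The theorem also covers unequal factors $\Omega_i$. Take $\Omega=\prod_i\Omega_i$, and let $f$ read only the $i$th component of its $i$th argument.

**Lemma A.1.** *If $h$ has degree at most $t$ and $q\ge2$, then $\|h\|_q\le5(200q)^tM(h)$.*

*Proof.* Assume $h\ne0$. Put $\rho=1/(200q)$ and $g=\Theta_{1/\rho}h$. Orthogonality of the levels gives $M(g)\le\rho^{-t}M(h)$. Rescale so that $M(g)=1$; it then suffices to prove $\|h\|_q\le5$.

The function $f=g+2$ satisfies $1\le\|f\|_2\le3$. For $S\ne\emptyset$, (7) gives
$$\|f_{S\to a}\|_2\le2^{|S|}+2\le4^{|S|}\|f\|_2.$$
Theorem A.1 with $r=4$ yields $\|h+2\|_q\le3$. ∎

*Proof (of Lemma 2.1).* Put
$$u=1+\frac{\ln W}t,\qquad q=2u,\qquad p=\frac1{W(Cu)^t}.$$
By hypothesis, $p_t\le p$.

*Step 1: the projection is small.* Let $h=\Pi_t\phi$, and let $g=\partial_{S,a}h$ attain $M(h)$, where $|S|\le t$. The function $g$ is an orthogonal projection of $\partial_{S,a}\phi$. Hölder's inequality, Lemma A.1 and (6) give
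$$M(h)^2=\langle g,\partial_{S,a}\phi\rangle\le\|g\|_q\,\|\partial_{S,a}\phi\|_{q/(q-1)}\le5(200q)^tM(h)\cdot2^tp^{1-1/q}.$$
Hence $M(\Pi_t\phi)\le5(400q)^tp^{1-1/q}$.

*Step 2: a small projection has a bounded preimage.* Let $h$ be any function of degree at most $t$ with $M(h)\le1$. By (7) and Lemma A.1,
$$\|h_{T\to b}\|_4\le\kappa:=5\cdot1600^t\qquad\text{for }|T|\le t.$$

Put $\lambda=2^{t+1}\kappa^2$ and $v=h\,1_{\{|h|>\lambda\}}$. Since $|v|\le h^2/\lambda$, we have $\|v_{T\to b}\|_2\le\kappa^2/\lambda$ for $|T|\le t$. By (6), $M(\Pi_tv)\le\frac12$. Moreover,
$$h=\Pi_t(h-v)+\Pi_tv,\qquad\|h-v\|_\infty\le\lambda.$$
Apply the same argument to $2\Pi_tv$, and continue. Summing the resulting geometric series gives $h'$ with $\Pi_th'=h$ and $\|h'\|_\infty\le2\lambda$.

*Step 3: the parameters.* By Steps 1 and 2, $B$ is $(t,\delta)$-flattenable with $\delta=(C_0q)^tp^{1-1/q}$, for an absolute constant $C_0$. We have
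$$p^{-1/q}=W^{1/(2u)}(Cu)^{t/(2u)}\le e^tC^{t/2}.$$
Therefore $\delta\le W^{-1}(2eC_0/\sqrt C)^t$. This is at most $1/(36W)$ for $C=(72eC_0)^2$. ∎

### A.2 Lower bounds on the criterion and the error

**Lemma A.2.** *For every even $t\ge2$ and every $D\ge1$, there are $D$ pairwise adjacent bad events with $p_t\le e^{-t/8}/D$ such that no law on $G$ agrees with $\mu$ on all sets of $t$ variables.*

*Proof.* Take $N$ fair signs, and let $Z$ be their sum divided by $\sqrt N$. Take also $t+1$ independent uniform residues modulo $D$, with sum $Y$. The bad events are
$$B_j=\{Z^2>t/4,\ Y=j\}.$$

Fixing $t$ variables leaves $Y$ uniform and independent of $Z$. By the central limit theorem, for a standard Gaussian $\gamma$,
$$\lim_{N\to\infty}Dp_t=\Pr\big[|\gamma|>\sqrt t/2\big]<e^{-t/8}.$$
Also
$$\lim_{N\to\infty}\mathbb EZ^t=\frac{t(t-1)\cdots(t/2+1)}{2^{t/2}}>(t/4)^{t/2}.$$

Take $N$ large. A law with the same $t$-variable marginals as $\mu$ has the same value of $\mathbb EZ^t$. But $Z^t\le(t/4)^{t/2}$ throughout $G$. ∎

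**Lemma A.3.** *In the worst case, a rounding satisfying Theorem 1.2(ii) has error $\Omega(t+\ln\Delta/\ln\ln\Delta)$ with positive probability.*

*Proof.* First take one row containing $t$ packing variables of value $1/t$. By (ii), all of them equal 1 with positive probability. The error is then $t$.

Next take $b^2$ packing variables of value $1/b$, with one row for every $b$-subset. Each column has at most $b^{2b}$ ones, so we may take $b=\Omega(\ln\Delta/\ln\ln\Delta)$. Since $\mathbb E\sum_i\hat x_i=b$, some outcome has at least $b$ ones. In that outcome some row has load $b$.

The disjoint union of the two instances gives the claim. ∎
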